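\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T^d}
\newcommand{\Tn}{\mathbb T_n^d}
\newcommand{\ii}{\mathbf i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Quantitative hydrodynamics by second moments]{A second-moment proof of quantitative hydrodynamics for a generalized contact model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the quantitative hydrodynamic limit of Amorim, Jara and Xiang for the generalized contact process on a $d$-dimensional torus of size $n$, started from a product measure. For any bounded kernel, the mean square error between the empirical density and the discretized hydrodynamic equation is at most $Ce^{Ct}n^{-d}$. The proof is one application of Gronwall's inequality to the largest eigenvalue of a matrix of second moments. For a Lipschitz kernel and initial profile we deduce the bound $Ce^{Ct}n^{-\min\{2,d\}}$ for the continuum equation. For a continuous kernel and initial profile we deduce the Gaussian limit of the fluctuations.
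\end{abstract}

\maketitle

\section{Introduction}

A hydrodynamic limit replaces a large random system by a deterministic evolution equation. It is natural to ask how large the error of this replacement is, and what its asymptotic law is. We consider both questions for the \emph{generalized contact process}, a neuronal model proposed by Chariker and Lebowitz \cite{CL} whose hydrodynamic limit was found in \cite{CDLP}. Each site carries a potential in $\{0,\dots,k\}$. Sites at level $k$ push the other sites up one level at a time, with a strength given by a kernel $J$, and they fall back to level $0$ at rate $a$.

Amorim, Jara and Xiang \cite{AJX} answered both questions on the torus with $n^d$ sites. Their main theorem bounds the mean square error of the empirical density by $Ce^{Ce^{Ct}}n^{-\min\{2,d\}}$, and the power improves to $n^{-d}$ if the equation is discretized in space. They also prove that the fluctuations converge to the solution of a linear SPDE. Their proofs use the relative entropy method \cite{Yau} in the form given in \cite{JM}, together with the Hanson--Wright inequality, and they need an initial profile which is bounded away from the boundary of the simplex.

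The model also belongs to the class of Markov processes on weighted graphs, where the discretized equation is called the $N$-intertwined mean field approximation. In that setting Horv\'ath and Keliger \cite{HK} bound the error in $L^1$ by a coupling with independent sites, and Sridhar and Kar \cite{SK} prove concentration through a family of auxiliary processes. The closest result is due to Keliger and R\'ath \cite{KR}. Their bounds on covariances and on the bias (Lemma 4.3 and Theorems 4.10 and 4.14 there) together imply our Theorem \ref{t2} up to constants, including its single exponential in time. They are proved with a graphical construction, backward information sets and an auxiliary branching structure. Our contribution is therefore the proof, rather than the estimate.

Our proof compares the process with no other process or measure. It differentiates a second moment and applies Gronwall's inequality. For a constant kernel, where the global density is a finite-dimensional Markov chain, such arguments are classical \cite{K70,DN}; elementary versions based on moment equations are in \cite{AB,Arm}. For a general kernel one has to follow the deviations $w_x$ at all sites, and these are not small: the matrix of their second moments has trace of order $n^d$. We estimate its \emph{largest eigenvalue} instead. In other words, we take a supremum over test functions outside the expectation. The estimate closes because the nonlinear part of the drift is an average, with bounded random coefficients, of the same deviations tested against the rows of $J$.

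The plan is as follows. Section \ref{s2} defines the model and states the three theorems of \cite[Section 2]{AJX}, for product initial measures and under weaker hypotheses than are used there. These are the continuum estimate for Lipschitz data, the discrete estimate for bounded kernels, and the central limit theorem for continuous data. Section \ref{s3} proves the two estimates. Section \ref{s4} deduces the central limit theorem by computing characteristic functions; it quotes the tightness criteria of Aldous and Mitoma. Appendix \ref{aA} contains the deterministic facts we need. Appendix \ref{aB}, which is not used elsewhere, recovers the entropy bound of \cite{AJX} as a corollary. No result of \cite{AJX} is used.

\section{Preliminaries and Notation}\label{s2}

\subsection{The Generalized Contact Process}

Fix integers $d,k\ge1$, a rate $a>0$ and a kernel $J:\T\times\T\to[0,K]$, where $\T=\R^d/\mathbb Z^d$ and $K<\infty$. Put
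\[
b:=a+K,\qquad \Tn:=\mathbb Z^d/n\mathbb Z^d,\qquad N:=n^d,\qquad Q_k:=\{0,\dots,k\},
\]
with addition in $Q_k$ taken modulo $k+1$. Sums over $x$ or $y$ run over $\Tn$. We give $\R^{Q_k}$ the Euclidean norm $|\cdot|$ and the canonical basis $e_0,\dots,e_k$, and $\mathcal P_k\subset\R^{Q_k}$ is the set of probability vectors. A function $f$ on $\T$ is also regarded as the function $f_x=f(x/n)$ on $\Tn$. For scalar or vector functions on $\Tn$ we write
\[
\|f\|_n^2:=\frac1N\sum_x|f_x|^2\le\|f\|_\infty^2 .
\]

Let $J^n_{x,y}:=J(x/n,y/n)$ for $x\ne y$. The diagonal values $J^n_{x,x}$ may be any numbers in $[0,K]$, for instance $0$. Set $(J^n*f)_x:=N^{-1}\sum_yJ^n_{x,y}f_y$. For a configuration $\sigma\in Q_k^{\Tn}$ let $\eta_x:=e_{\sigma_x}$, so that the coordinate $\eta_x^i$ is the indicator of $\{\sigma_x=i\}$. The generalized contact process $(\sigma(t);t\ge0)$ is the Markov chain with generator
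\[
L_nF(\sigma):=\sum_xc_x(\sigma)\big(F(\sigma^x)-F(\sigma)\big),\qquad
c_x:=a\eta_x^k+(1-\eta_x^k)(J^n*\eta^k)_x,
\]
where $\sigma^x$ is obtained from $\sigma$ by adding $1$ to $\sigma_x$. The rates do not depend on the diagonal of $J^n$, and $0\le c_x\le b$.

We fix an initial profile $u_0:\T\to\mathcal P_k$. Throughout the paper \emph{the variables $\sigma_x(0)$ are independent, with laws $u_0(x/n)$.}

\subsection{The hydrodynamic equation}

Define matrices $A$ and $M$ by
\[
Ae_k=a(e_0-e_k),\quad Me_k=0,\qquad Ae_i=0,\quad Me_i=e_{i+1}-e_i\quad(i\neq k).
\]
Their operator norms satisfy $\|A\|\le2a$ and $\|M\|\le2$, so
\begin{equation}\label{norms}
\|A+\lambda M\|\le2b\qquad\text{for }0\le\lambda\le K.
\end{equation}
With $J*f(z):=\int J(z,z')f(z')\,dz'$, the hydrodynamic equation reads
\begin{equation}\label{hydro}
\partial_tu_t=(A+\lambda_tM)u_t,\qquad\lambda_t:=J*u_t^k,
\end{equation}
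with initial condition $u_0$. For Borel data it has a unique solution, which takes values in $\mathcal P_k$ (Lemma \ref{lA1}). The main theorem is the following.

\begin{theorem}\label{t1}
Let $J$ and $u_0$ be Lipschitz. There is a constant $C$, depending only on $a$, $d$, $K$ and the two Lipschitz constants, such that
\[
\E\Big[\Big(\frac1{n^d}\sum_x\big(\eta_x^i(t)-u_t^i(\tfrac xn)\big)f(\tfrac xn)\Big)^2\Big]
\le\frac{Ce^{Ct}\|f\|_\infty^2}{n^{\min\{2,d\}}}
\]
for all $n\ge1$, $t\ge0$, $i\in Q_k$ and bounded $f:\T\to\R$.
\end{theorem}

The optimal power of $n$ is reached by centering at the solution of the discretized equation
\begin{equation}\label{disc}
\tfrac d{dt}u_x^n(t)=\big(A+\lambda_x^n(t)M\big)u_x^n(t),\qquad
\lambda^n(t):=J^n*u^{n,k}(t),
\end{equation}
with $u^n_x(0)=u_0(x/n)$. This solution also takes values in $\mathcal P_k$ (Lemma \ref{lA2}).

\begin{theorem}\label{t2}
For every kernel $0\le J\le K$ and every profile $u_0$,
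\[
\E\Big[\Big(\frac1{n^d}\sum_x\big(\eta_x^i(t)-u_x^{n,i}(t)\big)f_x\Big)^2\Big]
\le\frac{2e^{8bt}\|f\|_n^2}{n^d}
\]
for all $n\ge1$, $t\ge0$, $i\in Q_k$ and $f:\Tn\to\R$.
\end{theorem}

The \emph{fluctuation field} acts on functions $f:\Tn\to\R^{Q_k}$ by
\[
X_t^n(f):=\frac1{\sqrt N}\sum_x\ip{f_x}{w_x},\qquad w_x:=\eta_x(t)-u_x^n(t).
\]
For scalar $f$ we write $X_t^{n,i}(f):=X_t^n(fe_i)$. We regard $X_t^n$ as an element of the space $\mathcal S'$ of distributions dual to $\mathcal S:=C^\infty(\T;\R^{Q_k})$. Its limit solves
\begin{equation}\label{spde}
dX_t=\big((A+\lambda_tM)X_t+(J*X_t^k)Mu_t\big)\,dt+d\mathcal M_t,\qquad X_0=\xi.
\end{equation}
Here $\xi$ is the centered Gaussian field with
\[
\E[\xi(f)^2]=\int\Big(\sum_iu_0^i(f^i)^2-\ip{u_0}f^2\Big)dz,
\]
and $\mathcal M$ is a continuous Gaussian martingale such that $\mathcal M(f)$ has quadratic variation $\int_0^tq_s(f)\,ds$, where
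\[
q_t(f):=\int\sum_i\kappa_t^i\,u_t^i\,(f^{i+1}-f^i)^2\,dz,\qquad
\kappa_t^k:=a,\quad\kappa_t^i:=\lambda_t\ \ (i\neq k).
\]
Expanding the squares gives the covariance matrix called $\gamma$ in \cite{AJX}.

\begin{theorem}\label{t3}
Let $J$ and $u_0$ be continuous. For every $T>0$, the processes $X^n$ converge in law to the solution of \eqref{spde}, in the $J_1$-Skorohod topology of $\mathcal D([0,T];\mathcal S')$.
\end{theorem}

\begin{remark}
These statements contain Theorems 2.1--2.3 of \cite{AJX}, where $u_0$ is of class $C^2$ with coordinates in $[\epsilon,1-\epsilon]$ and the time factor is $e^{Ce^{Ct}}$. We have made two conventions of that paper explicit.

First, the kernel is introduced there as a bounded function, but the discretization estimate behind the first and third theorems \cite[Appendix A.3]{AJX} takes it of class $C^2$. Some regularity is necessary. If $J$ is the indicator of the pairs of rational points, then the chain is that of $J\equiv1$, while \eqref{hydro} and \eqref{spde} are those of $J\equiv0$.

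Second, the constant is written there as $C(\epsilon)$, the remaining data being fixed. In Theorem \ref{t1} it has to depend on the regularity of $u_0$. Indeed, for $k=1$ and $J\equiv1$, the profiles $u_0^1\equiv\frac34$ and $u_0^1(z)=\frac12+\frac14\cos(2\pi nz_1)$ give the same chain on $\Tn$. For small $t>0$, the two solutions of \eqref{hydro} differ at all lattice points by the same nonzero amount, which does not depend on $n$.
\end{remark}

\section{Hydrodynamic Limit}\label{s3}

All three theorems rest on the following estimate.

\begin{theorem}\label{t4}
For every kernel $0\le J\le K$, every profile $u_0$, and all $n\ge1$, $t\ge0$ and $f:\Tn\to\R^{Q_k}$,
\[
\E\big[X_t^n(f)^2\big]\le2e^{8bt}\|f\|_n^2 .
\]
\end{theorem}

\subsection{The action of the generator}

We view $X_t^n(f)$ as a function of $(t,\sigma)$, evaluated at $\sigma(t)$ inside expectations. A jump at $x$ changes it by $N^{-1/2}(f_x^{\sigma_x+1}-f_x^{\sigma_x})$. Its drift is $D_t^n(f):=(\partial_t+L_n)X_t^n(f)$, and its carr\'e du champ is
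\begin{equation}\label{gamma}
\Gamma_t^n(f):=\frac1N\sum_xc_x\,\big(f_x^{\sigma_x+1}-f_x^{\sigma_x}\big)^2\le2b\|f\|_n^2 .
\end{equation}
Expanding the square gives
\begin{equation}\label{square}
(\partial_t+L_n)\big[X_t^n(f)^2\big]=2X_t^n(f)D_t^n(f)+\Gamma_t^n(f).
\end{equation}

\begin{lemma}\label{l1}
With ${}^*$ denoting the transpose,
\begin{equation}\label{drift}
D_t^n(f)=X_t^n\big((A+\lambda^n(t)M)^*f\big)+\frac1N\sum_xX_t^{n,k}(J^n_{x,\cdot})\,\ip{f_x}{M\eta_x}.
\end{equation}
\end{lemma}

\begin{proof}
By the definitions of $A$ and $M$,
\[
L_n\eta_x=c_x(e_{\sigma_x+1}-e_{\sigma_x})=\big(A+(J^n*\eta^k)_xM\big)\eta_x .
\]
Subtracting \eqref{disc}, we get
\[
(\partial_t+L_n)w_x=(A+\lambda_x^n(t)M)w_x+(J^n*w^k)_xM\eta_x .
\]
Take the inner product with $N^{-1/2}f_x$, sum over $x$, and use
\begin{equation}\label{row}
(J^n*w^k)_x=N^{-1/2}X_t^{n,k}(J^n_{x,\cdot}).\qedhere
\end{equation}
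\end{proof}

We do not split $\eta_x$ into $u_x^n+w_x$ in \eqref{drift}, since that would create a term quadratic in $w$. We only use that $\eta_x$ is bounded.

\subsection{Proof of Theorem \ref{t4}}

Fix $n$ and let
\[
V(t):=\max\big\{\E[X_t^n(f)^2]:\ \|f\|_n\le1\big\},
\]
where $f$ is deterministic. This is the largest eigenvalue of the finite matrix $(\E[w_x^iw_y^j])$, so it is continuous in $t$. By independence,
\[
\E[X_0^n(f)^2]=\frac1N\sum_x\operatorname{Var}\big(f_x^{\sigma_x(0)}\big)\le\|f\|_n^2,
\]
so $V(0)\le1$.

Apply the triangle inequality in $L^2$ to \eqref{drift}. We have $\|J^n_{x,\cdot}\|_n\le K$, and $|\ip{f_x}{M\eta_x}|\le2|f_x|$ for every configuration. Together with \eqref{norms}, this gives
\begin{equation}\label{driftbound}
\|D_t^n(f)\|_{L^2}\le\sqrt{V(t)}\,\Big(2b\|f\|_n+\frac{2K}N\sum_x|f_x|\Big)\le4b\sqrt{V(t)}\,\|f\|_n .
\end{equation}
If $\|f\|_n\le1$, then \eqref{gamma}, \eqref{square} and the Cauchy--Schwarz inequality yield
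\[
\tfrac d{dt}\E[X_t^n(f)^2]\le8bV(t)+2b .
\]
Integrating in time and then maximizing over $f$, we obtain
\[
V(t)\le1+8b\int_0^t\big(V(s)+\tfrac14\big)\,ds .
\]
By Gronwall's inequality, $V(t)+\frac14\le\frac54e^{8bt}$. \qed

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}

The average in Theorem \ref{t2} equals $N^{-1/2}X_t^n(fe_i)$, so that theorem is a case of Theorem \ref{t4}.

For Theorem \ref{t1}, introduce the deterministic error
\begin{equation}\label{delta}
\delta_n(t):=\max_x\big|u_x^n(t)-u_t(\tfrac xn)\big|+\max_x\big|\lambda_x^n(t)-\lambda_t(\tfrac xn)\big| .
\end{equation}
The averages in the two theorems differ by at most $\delta_n(t)\|f\|_\infty$. The expectation in Theorem \ref{t1} is therefore at most
\[
\big(4e^{8bt}n^{-d}+2\delta_n(t)^2\big)\|f\|_\infty^2 .
\]
For Lipschitz data, Lemma \ref{lA2} gives $\delta_n(t)\le Ce^{Ct}/n$, and the theorem follows. \qed

\section{Non-equilibrium fluctuations}\label{s4}

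We now prove Theorem \ref{t3}, so $J$ and $u_0$ are continuous. Let $\mathcal E:=C(\T;\R^{Q_k})$, with the supremum norm. The adjoint of the drift in \eqref{spde} is
\[
B_tf:=(A+\lambda_tM)^*f+\Big(\int J(z,\cdot)\ip{f(z)}{Mu_t(z)}\,dz\Big)e_k .
\]
By Lemma \ref{lA1}, $B_t$ is an operator on $\mathcal E$ of norm at most $4b$, and it is norm continuous in $t$. Hence the linear equation
\[
\partial_sP_{s,t}=-B_sP_{s,t},\qquad P_{t,t}=\mathrm{Id},
\]
defines bounded operators on $\mathcal E$, and these satisfy $\partial_tP_{s,t}=P_{s,t}B_t$.

As in \cite{AJX}, a solution of \eqref{spde} is a field $X$, adapted to a filtration for which $\mathcal M$ is a martingale, such that $X_0=\xi$ and
\begin{equation}\label{weak}
X_t(g_t)=X_0(g_0)+\int_0^tX_r(\partial_rg_r+B_rg_r)\,dr+\int_0^td\mathcal M_r(g_r)
\end{equation}
almost surely, for each $t$ and each $g\in C^1([0,t];\mathcal E)$. The choice $g_r=P_{r,t}f$, used at the times $s\le t$, gives
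\begin{equation}\label{mild}
X_t(f)=X_s(P_{s,t}f)+\int_s^td\mathcal M_r(P_{r,t}f).
\end{equation}
The last integral is independent of the past up to time $s$, and it is centered Gaussian with variance
\[
v_{s,t}(f):=\int_s^tq_r(P_{r,t}f)\,dr .
\]
Formula \eqref{mild} with $s=0$ shows that the solution is unique. It also defines a solution: to check \eqref{weak}, insert the identity $P_{s,t}g_t=g_s+\int_s^tP_{s,r}(\partial_rg_r+B_rg_r)\,dr$ and exchange the integrals. The exchange is allowed because $\xi$ and the Wiener integral are bounded linear maps into $L^2$. A version with paths in $\mathcal D([0,T];\mathcal S')$ will be supplied by Proposition \ref{p1}.

\subsection{The drift term and the quadratic variation}

For $h\in\mathcal E$ we have the law of large numbers
\begin{equation}\label{lln}
\pi_t^n(h):=\frac1N\sum_x\ip{h_x}{\eta_x(t)}\longrightarrow\pi_t(h):=\int\ip h{u_t}\,dz\qquad\text{in }L^2 .
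\end{equation}
Indeed, $\pi_t^n(h)-N^{-1/2}X_t^n(h)$ is within $\delta_n(t)\|h\|_\infty$ of a Riemann sum for $\pi_t(h)$. So \eqref{lln} follows from Theorem \ref{t4} and from $\delta_n(t)\to0$ (Lemma \ref{lA2}).

\begin{lemma}\label{l2}
For each $t\ge0$ and $f\in\mathcal E$,
\[
\rho_n(t,f):=\E\big|D_t^n(f)-X_t^n(B_tf)\big|+\E\big|\Gamma_t^n(f)-q_t(f)\big|\longrightarrow0 .
\]
Moreover, $\rho_n(t,f)$ is bounded uniformly in $n$ when $t$ and $\|f\|_\infty$ are bounded.
\end{lemma}

\begin{proof}
The uniform bound follows from Theorem \ref{t4}, \eqref{gamma} and \eqref{driftbound}.

By \eqref{row},
\[
\big|c_x-\kappa_t^{\sigma_x}(\tfrac xn)\big|\le\delta_n(t)+N^{-1/2}\big|X_t^{n,k}(J^n_{x,\cdot})\big|,
\]
and the right side tends to $0$ in $L^1$, uniformly in $x$. Replacing $c_x$ by $\kappa_t^{\sigma_x}(x/n)$ turns $\Gamma_t^n(f)$ into $\pi_t^n(h)$, with $h^i=\kappa_t^i(f^{i+1}-f^i)^2$. By \eqref{lln}, this converges to $\pi_t(h)=q_t(f)$.

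In \eqref{drift}, replace $\lambda^n(t)$ by $\lambda_t$ and $J^n_{x,\cdot}$ by $J(x/n,\cdot)$. The first change is $O(\delta_n(t))$ in $L^2$, by Theorem \ref{t4}. The second affects only the diagonal and is $O(N^{-1/2})$. After these changes $D_t^n(f)-X_t^n(B_tf)$ becomes $R_n(J)$, where for $G\in C(\T\times\T)$
\begin{align*}
R_n(G):={}&\frac1N\sum_xX_t^{n,k}\big(G(\tfrac xn,\cdot)\big)\ip{f_x}{M\eta_x}\\
&-\int X_t^{n,k}\big(G(z,\cdot)\big)\ip{f(z)}{Mu_t(z)}\,dz .
\end{align*}
The map $R_n$ is linear, and Theorem \ref{t4} gives $\E|R_n(G)|\le C\|G\|_\infty$ with $C$ independent of $n$ and $G$. By the Stone--Weierstrass theorem, it is enough to prove $\E|R_n(G)|\to0$ for $G(z,z')=\alpha(z)\beta(z')$ with $\alpha,\beta$ continuous. In that case
\[
R_n(G)=X_t^{n,k}(\beta)\,\big(\pi_t^n(\alpha M^*f)-\pi_t(\alpha M^*f)\big).
\]
The first factor is bounded in $L^2$, and the second tends to $0$ in $L^2$ by \eqref{lln}.
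\end{proof}

\subsection{Tightness}

We use two standard criteria.

\begin{proposition}\label{p1}
\textup{(a) (Aldous \cite[Theorem 1]{Ald})} Let $Y^n$ be real c\`adl\`ag processes on $[0,T]$ such that $(Y_t^n)_n$ is tight for each $t$. Suppose that $Y^n_{(\tau_n+\theta_n)\wedge T}-Y^n_{\tau_n}\to0$ in probability for all stopping times $\tau_n\le T$ and all constants $0\le\theta_n\to0$. Then $(Y^n)_n$ is tight in $\mathcal D([0,T];\R)$.

\textup{(b) (Mitoma \cite[Theorems 4.1 and 5.3]{Mit})} Let $X^n$ have paths in $\mathcal D([0,T];\mathcal S')$. Suppose that $(X^n(f))_n$ is tight in $\mathcal D([0,T];\R)$ for each $f\in\mathcal S$, and that every vector $(X^n_{t_0}(f_0),\dots,X^n_{t_m}(f_m))$ with $f_j\in\mathcal S$ converges in law. Then $X^n$ converges in law in $\mathcal D([0,T];\mathcal S')$ to a process with these limits as its finite-dimensional laws.
\end{proposition}

Fix $f\in\mathcal S$. By Dynkin's formula, $X_t^n(f)-\int_0^tD_s^n(f)\,ds$ is a martingale with predictable quadratic variation $\int_0^t\Gamma_s^n(f)\,ds$. Let $\tau\le T$ be a stopping time and let $\tau':=(\tau+\theta)\wedge T$. The Cauchy--Schwarz inequality, optional stopping and \eqref{gamma} give
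\[
\E\big[(X_{\tau'}^n(f)-X_\tau^n(f))^2\big]\le2\theta\int_0^T\E[D_s^n(f)^2]\,ds+4b\theta\|f\|_\infty^2 .
\]
By \eqref{driftbound} and Theorem \ref{t4}, the right side is $O(\theta)$ uniformly in $n$. Theorem \ref{t4} also gives tightness at fixed times. Hence $(X^n(f))_n$ is tight by Proposition \ref{p1}(a).

\subsection{Convergence}

It remains to identify the finite-dimensional limits. We use characteristic functions, a classical device for such limits \cite{K71,HS}, with the backward test functions that also appear in \cite{AJX}. Fix $s<t$ and $f\in\mathcal E$. For $r\in[s,t]$ let
\[
g_r:=P_{r,t}f,\qquad\Phi_r:=\exp\big\{\ii X_r^n(g_r)-\tfrac12v_{r,t}(f)\big\},
\]
where $\ii=\sqrt{-1}$. Note that $|\Phi_r|\le1$. The jumps of $X_r^n(g_r)$ have size $O(N^{-1/2})$ and total rate at most $bN$. Using $\partial_rg_r=-B_rg_r$ and $e^{\ii\theta}-1=\ii\theta-\frac12\theta^2+O(|\theta|^3)$, we find
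\begin{align*}
(\partial_r+L_n)\Phi_r=\Phi_r\Big(&\ii\big[D_r^n(g_r)-X_r^n(B_rg_r)\big]\\
&-\tfrac12\big[\Gamma_r^n(g_r)-q_r(g_r)\big]+O(N^{-1/2})\Big),
\end{align*}
uniformly in $r$ and in the configuration. Let $Z_n$ be any function of the path up to time $s$ with $|Z_n|\le1$. By Dynkin's formula, Lemma \ref{l2} and dominated convergence,
\begin{equation}\label{step}
\big|\E[Z_n\Phi_t]-\E[Z_n\Phi_s]\big|\le\int_s^t\rho_n(r,g_r)\,dr+O(N^{-1/2})\longrightarrow0 .
\end{equation}

Now fix $0=t_0<t_1<\dots$, and for $f_0,\dots,f_m\in\mathcal E$ put
\[
\varphi_m^n(f_0,\dots,f_m):=\E\exp\Big\{\ii\sum_{j=0}^mX_{t_j}^n(f_j)\Big\}.
\]
For $m\ge1$, apply \eqref{step} with $s=t_{m-1}$, $t=t_m$, $f=f_m$ and $Z_n=\exp\{\ii\sum_{j<m}X^n_{t_j}(f_j)\}$. This gives
\[
\varphi_m^n(f_0,\dots,f_m)=e^{-v_{s,t}(f_m)/2}\,\varphi_{m-1}^n(f_0,\dots,f_{m-2},f_{m-1}+P_{s,t}f_m)+o(1).
\]
By \eqref{mild}, the corresponding characteristic functions $\varphi_m$ of $X$ satisfy the same recursion with no error term.

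For $m=0$, the variable $X_0^n(f)$ is a sum of independent centered terms of size $O(N^{-1/2})$, and its variance is a Riemann sum for $\E[\xi(f)^2]$. Thus $\varphi_0^n\to\varphi_0$ by Lindeberg's theorem. By induction, $\varphi_m^n\to\varphi_m$ for every $m$, and Proposition \ref{p1}(b) completes the proof of Theorem \ref{t3}. \qed

\appendix

\section{The solution theory of \eqref{hydro}}\label{aA}

\subsection{Wellposedness}

We read \eqref{hydro} as an ODE in the Banach space of bounded Borel maps $\T\to\R^{Q_k}$, with the supremum norm.

\begin{lemma}\label{lA1}
If $J$ and $u_0$ are Borel, then \eqref{hydro} has a unique solution on $[0,\infty)$, and it takes values in $\mathcal P_k$. If they are continuous, then $u\in C^1([0,\infty);C(\T;\R^{Q_k}))$.
\end{lemma}

\begin{proof}
The vector field $u\mapsto(A+(J*|u^k|)M)u$ is Lipschitz on bounded sets, so it has a maximal integral curve starting from $u_0$. For each $z$, the function $t\mapsto u_t(z)$ solves the forward equation of a Markov chain on $Q_k$ with continuous nonnegative rates. It therefore stays in $\mathcal P_k$. Hence the curve is bounded, exists for all times, and solves \eqref{hydro}. Uniqueness holds because the vector field of \eqref{hydro} is also Lipschitz on bounded sets. For continuous data the same argument runs in the closed subspace of continuous maps.
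\end{proof}

\subsection{The numerical approximation}

Partition $\T$ into the cells $x/n+[0,1/n)^d$. Let $\omega_n$ be the largest oscillation of $u_0$ on a cell or of $J$ on a product of two cells. Then $\omega_n\to0$ for continuous data, and $\omega_n\le C/n$ for Lipschitz data.

\begin{lemma}\label{lA2}
Equation \eqref{disc} has a unique solution on $[0,\infty)$, and it takes values in $\mathcal P_k$. If $J$ and $u_0$ are Borel, the error \eqref{delta} satisfies
\[
\delta_n(t)\le(2+K)(1+2t)e^{4bt}\big(\omega_n+Kn^{-d}\big).
\]
\end{lemma}

\begin{proof}
The first claim is proved exactly as Lemma \ref{lA1}, with sums in place of integrals. Extend $J^n$ and $u^n$ to step functions $\tilde J$ and $\tilde u$ using the cells. Then $\tilde u$ solves \eqref{hydro} with kernel $\tilde J$, and $\tilde\lambda_t:=\tilde J*\tilde u_t^k$ is the step extension of $\lambda^n(t)$.

Put $\Delta:=\omega_n+Kn^{-d}$ and $\zeta_t:=u_t-\tilde u_t$. We have $\|\zeta_0\|_\infty\le\Delta$ and $\int|J-\tilde J|(z,z')\,dz'\le\Delta$ for all $z$, where the term $Kn^{-d}$ accounts for the diagonal cell. Consequently
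\[
\|\lambda_t-\tilde\lambda_t\|_\infty\le K\|\zeta_t\|_\infty+\Delta .
\]
Since $\partial_t\zeta_t=(A+\lambda_tM)\zeta_t+(\lambda_t-\tilde\lambda_t)M\tilde u_t$, it follows that $\|\partial_t\zeta_t\|_\infty\le4b\|\zeta_t\|_\infty+2\Delta$. Gronwall's inequality gives $\|\zeta_t\|_\infty\le(1+2t)e^{4bt}\Delta$. Finally, $\delta_n(t)\le(1+K)\|\zeta_t\|_\infty+\Delta$.
\end{proof}

\section{The entropy bound}\label{aB}

Let $H_n(t)$ be the relative entropy of the law of $\sigma(t)$ with respect to $\bigotimes_xu_x^n(t)$. The proofs in \cite{AJX} start from a doubly exponential bound on $H_n(t)$ (Theorem 3.1 there). We obtain a singly exponential bound from Theorem \ref{t4}, by a use of Girsanov's formula which is standard in propagation of chaos; see for instance \cite{Lac}.

\begin{proposition}
If $0\le J\le K$ and $u_0^k\ge\epsilon>0$, then $H_n(t)\le\epsilon^{-1}(e^{9bt}-1)$ for all $n\geq1$ and $t\ge0$.
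\end{proposition}

\begin{proof}
Consider the chain with the same initial law and with rates $\bar c_x:=a\eta_x^k+(1-\eta_x^k)\lambda_x^n(s)$ at time $s$. Its sites are independent, and by \eqref{disc} its law at time $t$ is $\bigotimes_xu_x^n(t)$.

Put $m_x:=N^{-1}\sum_yJ^n_{x,y}$. If $m_x=0$, then $c_x=\bar c_x$, and we omit such sites from the sums below. Since $\frac d{ds}u_y^{n,k}\ge-au_y^{n,k}$, we have $\lambda_x^n(s)\ge\epsilon e^{-as}m_x$. Now $H_n(t)$ is at most the relative entropy of the two path laws on $[0,t]$. By Girsanov's formula for jump processes \cite[Chapter VI]{Bre}, that entropy equals
\[
\int_0^t\sum_x\E\Big[c_x\log\frac{c_x}{\bar c_x}-c_x+\bar c_x\Big]ds
\le\int_0^t\sum_x\E\Big[\frac{(c_x-\bar c_x)^2}{\bar c_x}\Big]ds,
\]
where we used $\log\theta\le\theta-1$. We have $c_x-\bar c_x=(1-\eta_x^k)(J^n*w^k)_x$ and $\|J^n_{x,\cdot}\|_n^2\le Km_x$. By \eqref{row} and Theorem \ref{t4}, each expectation on the right is at most $2Ke^{9bs}/(\epsilon N)$. Summing over $x$ and integrating in $s$ proves the claim.
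\end{proof}

\end{document}
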